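# Optimal online algorithms for the robust facility leasing problem with a known budget

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust online facility leasing problem (ROFLE), which was left open by Han, Xu, Li and Zhang. At most $n$ clients arrive over time in a metric space, and facilities can be leased under $K$ lease types. Each client must be served or irrevocably rejected in the period of its arrival, and at most $q$ clients may be rejected. Without information on the optimum, no finite competitive ratio is possible. The algorithm is therefore told a budget $B$ that suffices offline, and its cost is compared with $B$. We determine the price of outliers in this model up to constant factors. For $1\le q\le n/2$ and every $K$, the best ratio is $\Theta(\rho+\log^2 q)$ for randomized algorithms against an oblivious adversary, and $\Theta(\rho+\sqrt q)$ for deterministic algorithms. Here $\rho$ is the best ratio of the same kind of algorithm for online facility leasing without outliers. In the worst case over $q$, the two ratios are $\Theta(\log^2 n)$ and $\Theta(\sqrt n)$ for every $K$, and both are attained in polynomial time. The randomized algorithm respects the limit $q$ for every outcome of its random choices.

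**Keywords** Facility leasing problem · Robust · Online algorithm · Competitive ratio · Randomized rounding

## 1 Introduction

In the uncapacitated facility location problem, one opens facilities and assigns clients to them so as to minimize the opening cost plus the serving cost. Its metric version can now be approximated up to the hardness threshold $1.463\ldots$ [12]. A few remote clients may dominate the objective, so Charikar et al. [8] introduced the robust version, in which $q$ clients may stay unserved. See Luo [15] for recent progress on it. When the clients arrive online and all must be served, the optimal competitive ratio is $\Theta(\log n/\log\log n)$ [11,16].

Leasing adds time to these models. Meyerson [17] introduced it through the parking permit problem, whose competitive ratio with $K$ lease types is $\Theta(K)$ deterministically and $\Theta(\log K)$ with randomization. Coester and Turoczy [9] recently sharpened both bounds. The facility leasing problem is due to Anthony and Gupta [5]. Nagarajan and Williamson [18] give a 3-approximation algorithm for it, and a deterministic $O(K\log n)$-competitive algorithm for its online version (OFLE). Bounds in terms of the lease lengths appear in [1,14]. De Lima et al. [10] treat the offline problem with penalties. Han et al. [13] give a 3-approximation algorithm for the offline robust problem, and they close by proposing its online version, the ROFLE.

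We know of no earlier competitive algorithm for the ROFLE. The closest work is that of Anagnostopoulos et al. [4] on online facility location and network design with irrevocable outliers. There the clients are drawn from a known distribution, facilities never expire, and the algorithms may miss the required number of served clients by a factor $1-\varepsilon$. We allow adversarial clients and expiring facilities, and we meet the requirement exactly.

Some advance information is unavoidable (Proposition 1). We assume one number: a budget $B$ with which an offline solution can serve all but $q$ clients. Ratios are measured against $B$, so they are ordinary competitive ratios, up to a constant, when $B$ is within a constant factor of the optimum. Let $\rho_{\rm rand}$ and $\rho_{\rm det}$ be the optimal ratios for the OFLE. Our main result (Theorem 16) is the following table.

| Optimal ratio for the ROFLE | Randomized | Deterministic |
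|---|---|---|
| Every $K$ and $1\le q\le n/2$ | $\Theta(\rho_{\rm rand}+\log^2 q)$ | $\Theta(\rho_{\rm det}+\sqrt q)$ |
| Every $K$, worst case over $q$ | $\Theta(\log^2 n)$ | $\Theta(\sqrt n)$ |

Thus the price of outliers is additive and does not depend on $K$, and randomization lowers it exponentially. The algorithms for the last row are told only $B$. At every moment they have rejected no more clients than any offline solution of cost $B$ would have to. We also give bounds for a relaxed rejection limit, for non-metric costs and for an unknown budget.

The difficulty is that the algorithm must sometimes reject a client that the offline solution serves. Each such mistake has to be offset in advance by serving an offline outlier, although the algorithm does not know which clients those are. We use a cascade of layers with parameters $G=N,N/2,\ldots,1$. Each layer either lets fewer than $G$ offline-served clients through, or serves $2G$ clients. The first layer with the second outcome offsets all later mistakes.

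Inside a layer we use known ideas. Purchase probabilities that grow exponentially with observed demand come from Awerbuch et al. [6], as does the elimination tournament behind our randomized lower bound. Multiplicative updates with threshold rounding come from Alon et al. [2,3]. The counting rule in Sect. 4 is in the spirit of the primal–dual algorithms of [17,18].

Section 2 defines the model. Section 3 presents and analyzes the randomized algorithm. Section 4 gives the deterministic algorithm and the refinement in terms of $q$. Section 5 proves the matching lower bounds, and Sect. 6 lists open questions.

## 2 Preliminaries

We are given a finite set $F$ of facility locations and $K$ lease types with lengths $l_1,\ldots,l_K$. Leasing the *pair* $(i,k)$ in period $s$ costs $f_i^k\ge0$ and opens location $i$ during $[s,s+l_k)$. In period $t$ a client set $D_t$ is revealed, and $t_j$ denotes the arrival time of client $j$. Assigning $j$ to a location $i$ that is open at time $t_j$ costs $c_{ij}$. These costs are distances in a metric space, and several clients may share a point.

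Each client must be assigned or rejected in its arrival period, and all decisions are final. Our algorithms process each $D_t$ one client at a time. The input does not depend on the algorithm's random choices. Logarithms are to base 2, and drawing a uniform number from $[0,1]$ counts as one operation.

Fix a budget $B>0$. A *$B$-solution* is an offline solution of total cost at most $B$ that serves some of the clients. The other clients are its *outliers*. An algorithm that is told $n,q,B$ is *$C$-competitive for the ROFLE* if it has the following properties on every instance with at most $n$ clients that admits a $B$-solution with at most $q$ outliers.

- It rejects at most $q$ clients, for every outcome of its random choices.
- Its expected leasing and serving cost is at most $CB$.

Let $R_{\rm rand}(n,K,q)$ and $R_{\rm det}(n,K,q)$ be the infimum of $C$ over randomized and deterministic algorithms. Let $\rho_{\rm rand}(n,K)$ and $\rho_{\rm det}(n,K)$ be the corresponding infima of the ordinary competitive ratio for the OFLE with at most $n$ clients, where no budget is given and nobody may be rejected. Running time is unrestricted in these four definitions.

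The budget cannot be dropped, even if extra rejections are allowed.

**Proposition 1** *Let $q\ge1$ and $r\ge0$. An algorithm that is not told a budget and always rejects at most $q+r$ clients has no finite ratio against the optimum with $q$ outliers, even for $K=1$.*

*Proof* Put one facility location at the origin of the line, with a lease of cost 1 that covers all periods. Let $m=q+r+1$ and $M\ge2$, and present clients at $M,M^2,\ldots,M^m$ in successive periods. Some client $j$ is served with probability at least $1/m$. On the input that ends with $j$, the expected cost is at least $M^j/m$. Rejecting only $j$ costs at most $2M^{j-1}$. Since $M$ is arbitrary, the ratio is unbounded. □

We call an algorithm *safe* if, on every input and for every outcome, it rejects no more clients than any $B$-solution has outliers. A safe algorithm does not need to know $q$. A $B$-solution restricted to a subset of the clients is again a $B$-solution. Hence we may cut the input into pieces and run a safe algorithm on each piece, and the result is safe.

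In the analyses we fix an arbitrary $B$-solution, called the *reference solution*, and call the clients it serves *regular*. Given a radius $\delta$, a regular client is a *near client* of its reference lease if its serving cost is at most $\delta$. Otherwise it is *far*. There are at most $B/\delta$ far clients.

The *standalone cost* of client $j$ is $\sigma_j=\min_{i,k}(f_i^k+c_{ij})$. Every regular client has $\sigma_j\le B$. For an integer $h\ge0$, a number in $(B/2^{h+1},B/2^h]$ has *class* $h$. A pair has the class of its leasing cost.

## 3 A randomized $O(\log^2 n)$-competitive algorithm

Section 3.1 describes the algorithm. Section 3.2 bounds its rejections, and Sect. 3.3 bounds its cost.

### 3.1 Our main algorithm

We first describe one *layer*. It receives at most $N$ clients and either serves or *passes* each of them. Its parameters $G\le N$ are powers of two. Set

$$
\kappa=\min\{K,1+\log N\},\qquad \Lambda=\Big\lceil\log\frac{2\kappa N}{G}\Big\rceil,\qquad
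\delta=\frac{4B}{G},\qquad \eta=\frac{100\Lambda B}{G},\qquad \theta=\frac{B}{\kappa N}.
$$

Since $\Lambda\ge1$ and $\eta/\theta\le 50\Lambda2^\Lambda$, we have

$$
1+\eta/\theta\le 2^{8\Lambda}. \tag{1}
$$

A client $j$ is *cheap* if $\sigma_j\le\eta+\delta$. If $j$ is not cheap, every pair $(i,k)$ with $c_{ij}\le\delta$ costs more than $\eta$, so these pairs fall into at most $1+\log N$ classes. From each class choose a longest such pair, if there is one. Among chosen pairs of the same type, keep only a cheapest one. The resulting *menu* of $j$ has at most $\kappa$ pairs.

A pair $(i,k)$ in the menu of $j$ defines an *offer* $v=(i,k,j)$ of cost $f_v=f_i^k\in(\eta,B]$. The offer *contains* a client $j'$ if $j'$ is $j$ or comes after $j$, and if $t_{j'}<t_j+l_k$ and $c_{ij'}\le3\delta$. If $(i,k)$ is leased when a client contained in $v$ arrives, it is open for that client and for all later clients contained in $v$.

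**Algorithm 1** (the layer with parameter $G$)

Start in *round* $a:=1$ with no offers. Once the layer has served $2G$ clients, it is *closed* and passes all further clients. While it is open, it serves a cheap client $j$ at cost $\sigma_j$ and treats any other client $j$ as follows.

**Phase 1. Updating a fractional solution.**

- **Step 1.1.** If the existing offers containing $j$ have total weight at least 1, go to Step 1.3.
- **Step 1.2.** Multiply the weight $y_v$ of every existing offer $v$ containing $j$ by $1+\eta/f_v$. Then create the offers of the menu of $j$, each with weight $y_v:=\theta/f_v$.
- **Step 1.3.** Let $y_v(j)$ be the current weight of $v$, and let $Y_j$ be the total weight of the offers containing $j$. Call $j$ *light* if $Y_j<1$ and *heavy* otherwise. Its *gain* is $\min\{1,Y_j\}$.

**Phase 2. Serving or passing the client.** In every round, each offer $v$ has a fresh independent threshold $U_v$, uniform in $[0,1]$. An offer $v$ containing $j$ *fires at* $j$ if $U_v\le(a+5)\,y_v(j)$.

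- **Step 2.1.** If some offer fires at $j$, choose one. Lease its pair now, unless this offer was leased before, and serve $j$ by it. Go to Step 2.4.
- **Step 2.2.** If $j$ is light, or if fewer than $\lfloor G/2^{a+1}\rfloor$ heavy clients have been passed in round $a$, pass $j$. Go to Step 2.4.
- **Step 2.3.** Set $a:=a+1$ and return to Step 2.1.
- **Step 2.4.** If the clients decided in round $a$ have total gain at least $20G$, set $a:=a+1$.

There are at most $\kappa N$ offers, so a heavy client lies in an offer of weight at least $1/(\kappa N)$. Step 2.3 is therefore never executed once $a\ge\kappa N$, and the layer runs in polynomial time.

The full algorithm has an integer parameter $r$ with $0\le r<N$, the number of extra rejections allowed. The ROFLE is the case $r=0$.

**Algorithm 2** (the cascade)

- **Step 1.** Let $G_0$ be the largest power of two that is at most $r+1$. Create independent layers with parameters $G=N,N/2,\ldots,G_0$.
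- **Step 2.** Give each arriving client to layer $N$. A client passed by layer $G>G_0$ goes to layer $G/2$. A client passed by layer $G_0$ is rejected.

### 3.2 The analysis of the feasibility

Both lemmas in this subsection hold for every outcome of the random choices.

**Lemma 2** *If layer $G$ is still open at the end of its input, then it has passed fewer than $G$ regular clients.*

*Proof* At most $B/\delta=G/4$ regular clients are far. Step 2.2 passes at most $\sum_{a\ge1}G/2^{a+1}=G/2$ heavy clients, and cheap clients are served. It remains to count the light near clients.

Fix a reference lease at location $i^*$ with cost $f$, and let $j_1,\ldots,j_m$ be its light near clients in order of arrival, where $m\ge1$. They are not cheap, so $f>\eta$. Each of them executes Step 1.2.

The menu of $j_b$ has a pair $(i,k)$ that costs at most $2f$, is at least as long as the reference lease, and satisfies $c_{ij_b}\le\delta$. Let $v_b$ be the offer it defines. For $b'\ge b$, the triangle inequality gives

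$$
c_{ij_{b'}}\le c_{ij_b}+c_{i^*j_b}+c_{i^*j_{b'}}\le3\delta .
$$

Also $t_{j_{b'}}<t_{j_b}+l_k$, because both clients arrive during the reference lease. So $v_b$ contains $j_b,\ldots,j_m$.

Put $x=\eta/(2f)<1$, $z_0=0$ and $z_b=y_{v_1}(j_b)+\cdots+y_{v_b}(j_b)$. Step 1.2 gives $z_b\ge(1+x)z_{b-1}+x\theta/\eta$. Hence

$$
1>Y_{j_m}\ge z_m\ge\frac{\theta}{\eta}\big((1+x)^m-1\big).
$$

By (1) and $1+x\ge2^x$, we obtain $m<8\Lambda/x=0.16\,Gf/B$. The reference leases cost at most $B$ in total, so there are at most $0.16\,G$ light near clients. Finally, $G/4+G/2+0.16\,G<G$. □

**Lemma 3** *Algorithm 2 rejects at most $r$ more clients than the reference solution has outliers.*

*Proof* Suppose first that no layer is closed at the end of the input. By Lemma 2, layer $G_0$ passes fewer than $G_0\le r+1$ regular clients. All other rejected clients are outliers, and the claim follows.

Otherwise let $G$ be the largest parameter of a closed layer, and let $X$ be the set of clients that reach this layer. Then $X$ has at most $2G$ regular clients. This is trivial if $G=N$, and otherwise it follows from Lemma 2 for the open layer $2G$. Every rejected client lies in $X$, and layer $G$ has served $2G$ clients of $X$. So the number of rejections is at most $|X|-2G$, which is at most the number of outliers in $X$. □

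### 3.3 The analysis of the competitive ratio

Fix the input sequence of one layer. Phase 1 does not use the random thresholds. For the analysis we let it run on the whole sequence, even after the layer closes. All weights, gains and labels are then deterministic.

**Lemma 4** *After any client, $\sum_v f_vy_v$ is at most $B$ plus $\eta$ times the total gain so far.*

*Proof* Creating offers contributes at most $\kappa N\theta=B$. The multiplication in Step 1.2 for client $j$ contributes $\eta$ times the previous total weight of the offers containing $j$. That weight is below 1 and at most $Y_j$. □

We say that round $a$ is *reached* if Step 2.1 is executed with this value of $a$. Condition on the history up to that moment. Let $J$ consist of the current client and the following non-cheap clients, up to the first one at which their total gain reaches $20G$, or up to the end of the input. The set $J$ is determined by the history, and its gain is at most $21G$. The clients decided in round $a$ form an initial part of $J$.

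**Lemma 5** *Given any history in which round $a$ is reached, round $a+1$ is reached with probability at most $1/2$.*

*Proof* There are two ways to reach round $a+1$.

**Case 1** Round $a$ ends in Step 2.3. Then there are more than $G/2^{a+1}$ heavy clients in $J$ at which no offer fires. For a heavy client $j$, this happens with probability at most $e^{-(a+5)Y_j}\le e^{-a-5}$. There are at most $21G$ heavy clients in $J$. By Markov's inequality, this case has probability at most

$$
21\cdot2^{a+1}e^{-a-5}\le84e^{-6}<1/4 .
$$

**Case 2** Round $a$ ends in Step 2.4 and the layer is still open. Then all of $J$ has been decided, its gain is at least $20G$, and fewer than $2G$ of its clients were served. At most $G/2$ heavy clients were passed, so $J$ has fewer than $3G$ heavy clients. This case is therefore impossible unless the light clients of $J$ have total gain at least $17G$. Assume that they do.

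For an offer $v$, let $J_v$ consist of the last $\lceil f_v/\eta\rceil$ light clients of $J$ that $v$ contains, or all of them if there are fewer. Since $\eta<f_v\le B$,

$$
|J_v|\le 2B/\eta\le G/50 .
$$

From one light client contained in $v$ to the next, $y_v$ grows by a factor of at least $1+\eta/f_v$. It thus doubles within $\lceil f_v/\eta\rceil$ such steps. Consequently $J_v$ accounts for at least half of the sum of $y_v(j)$ over the light clients $j\in J$ contained in $v$. Summing over $v$ gives

$$
W:=\sum_v\sum_{j\in J_v}y_v(j)\ge 17G/2>8G .
$$

Let $Z$ be the number of clients $j$ for which some offer $v$ satisfies $j\in J_v$ and $U_v\le y_v(j)$. In Case 2 all these clients are served, so $Z<2G$.

For a light $j\in J$, put $Y'_j=\sum_{v:\,j\in J_v}y_v(j)<1$. The client is counted in $Z$ with probability at least $1-e^{-Y'_j}\ge Y'_j/2$. Hence $\mathbb E Z\ge W/2$.

We use the Efron–Stein inequality [7, Theorem 3.1]: if $Z$ is a function of independent variables $U_v$, and each $Z_v$ is a function of the variables other than $U_v$, then $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2$. Let $Z_v$ be the count obtained when offer $v$ is ignored. Then

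$$
0\le Z-Z_v\le|\{j\in J_v:U_v\le y_v(j)\}|\le G/50,
$$

which gives $\operatorname{Var}Z\le GW/50$. By Chebyshev's inequality,

$$
\Pr[Z<2G]\le\Pr[Z<W/4]\le\frac{16G}{50W}\le\frac1{25}.
$$

The two cases together have probability less than $1/2$. □

**Lemma 6** *The expected cost of layer $G$ is $O(\Lambda B)$.*

*Proof* The layer serves at most $2G$ clients. Serving costs and the leases for cheap clients therefore total at most $2G(\eta+3\delta)=O(\Lambda B)$.

Suppose that round $a$ is reached, and let $j$ be the last client of $J$. The total gain up to $j$ is at most $21aG$. An offer $v$ is leased in this round only if $U_v\le(a+5)y_v(j)$. By Lemma 4, the conditional expected cost of these leases is at most $(a+5)(B+21aG\eta)$. By Lemma 5, round $a$ is reached with probability at most $2^{1-a}$. Summing over $a$ gives $O(B+G\eta)=O(\Lambda B)$. □

**Theorem 7** *The following hold for every $K$, with polynomial running time.*

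*(a) Given $B$ and integers $0\le r<n$, put $L=\log\frac{2n}{r+1}$. On inputs with at most $n$ clients, Algorithm 2 always rejects at most $r$ more clients than any $B$-solution has outliers. Its expected cost is*
$$
O\big(L\,(L+\log\min\{K,2+\log n\})\big)\,B .
$$

*(b) There is a safe randomized algorithm that is told only $B$ and has expected cost $O(B\log^2(2n))$ on every input with $n$ clients.*

*Proof* For (a), let $N$ be $n$ rounded up to a power of two. Lemma 3 bounds the rejections. The input of a layer depends only on the clients and on the random choices of earlier layers. We may therefore condition on it and apply Lemma 6. There are $O(L)$ layers, and each has $\Lambda=O(L+\log\kappa)$.

For (b), cut the input into consecutive pieces of lengths $N=2^{2^p}$ for $p=0,1,\ldots$. Run a fresh copy of Algorithm 2 with $r=0$ on each piece. Piece $p$ costs $O(4^pB)$ in expectation, and the last piece has $2^p=O(\log(2n))$. □

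The triangle inequality was used only to keep the menus small.

**Corollary 8** *For arbitrary nonnegative serving costs, Theorem 7(b) holds with expected cost $O(B\log(2n)\log(2n|F|))$.*

*Proof* Let the menu of $j$ contain a longest pair of each class at every location $i$ with $c_{ij}\le\delta$, and set $\kappa=|F|(1+\log N)$. In Lemma 2, the offer $v_b$ can now be taken at $i^*$ itself. The rest of the analysis is unchanged. □

If no budget is known, we can search for one at the price of more rejections.

**Corollary 9** *Suppose that only $q$ and a number $B_0>0$ are given. Let $B^*$ be the larger of $B_0$ and the optimal cost with at most $q$ outliers. There is a randomized algorithm that always rejects at most $q(1+\lceil\log(B^*/B_0)\rceil)$ clients and has expected cost $O(B^*\log^2(2n))$.*

*Proof* Run the algorithm of Theorem 7(b) with budget $B_0$. Whenever the current copy is about to make its $(q+1)$st rejection, give that client and the rest of the input to a fresh copy with twice the budget. By safety, a copy with budget at least $B^*$ is never abandoned. Given its starting point, a copy with budget $B$ costs $O(B\log^2(2n))$ in expectation, and the budgets used sum to at most $4B^*$. □

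## 4 A deterministic algorithm and a refined bound

Both results of this section use a deterministic filter. Its parameters are a radius $\delta>0$ and thresholds $\tau_h>0$, one for each class $h$.

**Algorithm 3** (the filter)

- **Step 1.** An arriving client $j$ is *exposed* if $\sigma_j>7\delta$ and no lease of the filter is currently open within distance $7\delta$ of $j$. If $j$ is not exposed, do nothing.
- **Step 2.** Call a pair $(i,k)$ of class $h$ with $c_{ij}\le\delta$ *full* if at least $\tau_h$ exposed clients within distance $\delta$ of $i$, including $j$, have arrived during $(t_j-l_k,t_j]$.
- **Step 3.** For each class $h$ that has a full pair, lease a longest pair among those that cost at most $B/2^h$ and lie within distance $3\delta$ of $j$.

A client that is not exposed can be served at an additional cost of at most $7\delta$.

**Lemma 10** *(a) A reference lease of class $h$ has at most $\lceil\tau_h\rceil$ exposed near clients. Any reference lease with an exposed near client costs more than $6\delta$.*

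*(b) The filter pays at most $\sum_{h:\,B/2^h>6\delta}B/(2^h\tau_h)$ per exposed client.*

*Proof* A pair within distance $\delta$ of an exposed client $j$ costs more than $6\delta$, since $\sigma_j>7\delta$. This proves the second statement of (a) and justifies the range of the sum in (b).

When the $\lceil\tau_h\rceil$th exposed near client of a reference lease arrives, the pair of that lease is full. Step 3 then buys a lease that is at least as long. It lies within distance $5\delta$ of all later near clients of the reference lease, so none of them is exposed. This proves (a).

For (b), charge each purchase for class $h$ equally to the clients counted by one full pair of that class. It suffices to show that no client $j_0$ is charged twice for the same class. Suppose that it is charged first through a pair $(i,k)$ at the arrival of $j$, and later through $(i',k')$ at the arrival of $j'$. Then

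$$
c_{i'j}\le c_{i'j_0}+c_{ij_0}+c_{ij}\le3\delta .
$$

So the lease bought at the arrival of $j$ has length at least $l_{k'}$. It is still open for $j'$, because $t_{j'}<t_{j_0}+l_{k'}\le t_j+l_{k'}$. Its distance from $j'$ is at most $3\delta+c_{i'j}+c_{i'j'}\le7\delta$. Hence $j'$ is not exposed, a contradiction. □

**Theorem 11** *For every $K$, there is a safe deterministic polynomial-time algorithm that is told only $B$ and costs $O(B\sqrt n)$ on every input with $n$ clients.*

*Proof* By cutting the input into pieces of lengths $1,2,4,\ldots$, we may assume that a bound $N$ on the number of clients is known. Put $s=\sqrt N$, and run the filter with $\delta=B/s$ and $\tau_h=s2^{-h/2}$.

Serve every client that is not exposed. For each $h$, serve the first $\lceil5s2^{h/2}\rceil$ exposed clients whose standalone cost has class $h$, each at its standalone cost. Reject all remaining clients.

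By Lemma 10(b), the filter costs at most $N\sum_h(B/s)2^{-h/2}=O(Bs)$. The clients that are not exposed cost at most $7\delta N=7Bs$. The exposed clients cost at most $\sum_h6s2^{h/2}B/2^h=O(Bs)$.

We now prove safety. If every rejected client has $\sigma_j>B$, then all rejected clients are outliers. Otherwise let $g$ be the largest class of the standalone cost of a rejected client. Let $X$ be the set of exposed clients with $\sigma_j>B/2^{g+1}$. It contains all rejected clients, and the algorithm serves at least $5s2^{g/2}$ of its members. It suffices to show that $X$ has at most this many regular clients.

At most $s$ clients are far. Consider a reference lease of cost $f$ with a near client $j\in X$. Then $f\ge\sigma_j-\delta>\sigma_j/2>B/2^{g+2}$, so its class $h$ is at most $g+1$. By Lemma 10(a), and since $2^{-h}<2f/B$ and $f>\delta$, its number of near clients in $X$ is at most

$$
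\tau_h+1\le\big(2s2^{h/2}+s\big)\frac fB\le\big(2\sqrt2\,s2^{g/2}+s\big)\frac fB .
$$

Summing over the reference leases, $X$ has at most $2\sqrt2\,s2^{g/2}+2s\le5s2^{g/2}$ regular clients. □

The filter also lets us replace $n$ by $q$, at the additive price of the problem without outliers.

**Theorem 12** *Let $q\ge1$, and let $\mathcal A$ be a $\rho$-competitive algorithm for the OFLE with at most $n$ clients and $K$ lease types. Then the ROFLE has a randomized $O(\rho+\log^2 q)$-competitive algorithm. If $\mathcal A$ is deterministic, it also has a deterministic $O(\rho+\sqrt q)$-competitive algorithm. Both reductions run in polynomial time.*

*Proof* Take a reference solution with at most $q$ outliers. Run the filter with $\delta=B/q$ and $\tau_h=q/2^h$. By Lemma 10(a), a reference lease of cost $f$ has at most $3qf/B$ exposed near clients. Together with the far clients, there are at most $3q$ exposed regular clients. So at most $4q$ clients are exposed. By Lemma 10(b), the filter costs at most $4B\log q$.

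Give the exposed clients to the safe algorithm of Theorem 7(b) or Theorem 11. It rejects at most $q$ of them and costs $O(B\log^2(8q))$ or $O(B\sqrt q)$, respectively.

Give the other clients to $\mathcal A$ in a modified metric. Truncate all distances at $14\delta$, and add a location with free leases at distance $7\delta$ from every point. This instance does not depend on any random choices. Its optimum is at most $B+7\delta q=8B$, since the outliers can use the new location.

Copy the leases that $\mathcal A$ buys at original locations, and copy its assignments of cost below $7\delta$. Serve each remaining client at cost at most $7\delta$, which is possible because it is not exposed. This costs no more than $\mathcal A$ pays, which is at most $8\rho B$ in expectation. □

With the algorithm of [18], the two ratios are $O(K\log n+\log^2q)$ and $O(K\log n+\sqrt q)$.

## 5 Matching lower bounds

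The first two constructions use a single lease type, which may be duplicated to obtain any $K$. A lease costs $B=1$ and covers all periods. All distinct points are at the same distance. One point is *remote* and has no facility, and every other point is a facility location.

**Lemma 13** *Let $r\ge0$, $q\ge32(r+1)$ and $n\ge2q$. Suppose that a randomized algorithm rejects at most $q+r$ clients in expectation and has expected cost at most $CB$, on every instance with at most $n$ clients that admits a $B$-solution with at most $q$ outliers. Then*
$$
C\ge\frac{m^2-1}4,\qquad\text{where } m=\Big\lfloor\frac12\log\frac q{2(r+1)}\Big\rfloor .
$$

*Proof* Let the distance between points be $m^2$. We may assume that $C\le m^2$. In expectation, at most one client is then served from a point other than its own.

We define stages $p=1,\ldots,m$. Stage $p$ has its own $2^{m-1}$ facility locations, all initially alive, and it lasts $m$ periods. In each period, every alive point receives $w_p=2^p(r+1)$ clients. Between periods, a uniformly random half of the alive points survives. The last survivor thus receives $mw_p$ clients. All stages together have fewer than $2\cdot4^m(r+1)\le q$ clients.

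For $u=1,\ldots,m$, the random instance $\mathcal I_u$ consists of stages $1,\ldots,u$, followed by enough remote clients to bring the total to $q+mw_u\le n$. Leasing at the last survivor of stage $u$ leaves exactly $q$ outliers. So the algorithm must serve at least $mw_u-r$ clients of $\mathcal I_u$ in expectation.

Let $x_p$ be the expected number of points of stage $p$ that are leased by the end of that stage. It is the same for all $\mathcal I_u$ with $u\ge p$. Consider such a point and the first period of the stage by whose end it has been leased. Later survival is independent of the past. From that period on, the point therefore receives at most $w_p(1+\frac12+\frac14+\cdots)=2w_p$ clients in expectation. It follows that

$$
\sum_{p\le u}2w_px_p\ge mw_u-r-1\qquad(u=1,\ldots,m).
$$

Dividing by $w_u$ gives $2\sum_{p\le u}2^{p-u}x_p\ge m-2^{-u}$. Summing over $u$ gives $4\sum_px_p\ge m^2-1$. The expected cost on $\mathcal I_m$ is at least $\sum_px_p$. □

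**Lemma 14** *If $1\le q\le n/2$, then $R_{\rm det}(n,K,q)\ge\sqrt q-1$.*

*Proof* Suppose that a deterministic algorithm is $C$-competitive with $C<\sqrt q-1$. Use $q+1$ facility locations, and let the distance between points be $q$. In each of the first $q$ periods, place one client at the lowest-numbered location not yet leased.

Every prefix of this input admits a solution of cost zero with at most $q$ outliers. So the algorithm leases at most $C$ points and never serves a client from another point. It thus serves at most $C$ of these clients, and they occupy at most $C+1$ points. Some point has received $x\ge q/(C+1)$ of them.

Now append $x$ remote clients. Leasing at that point leaves exactly $q$ outliers, so the algorithm still pays at most $C$ and rejects all remote clients. Its number of rejections is at least $q-C+x$, which forces $x\le C$. Hence $C(C+1)\ge q$, a contradiction. □

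Finally, knowing the budget does not remove the difficulty of the OFLE itself.

**Lemma 15** *If $1\le q\le n/2$, then $\rho_{\rm rand}(n,K)\le16R_{\rm rand}(n,K,q)$ and $\rho_{\rm det}(n,K)\le16R_{\rm det}(n,K,q)$.*

*Proof* Take a $C$-competitive algorithm for the ROFLE. An input of $q+1$ clients at one location with leasing cost $B$ shows that $C\ge1$.

First consider an OFLE input with at most $n-q$ clients and a known bound $B$ on its optimum. Put $M=nCB$. Truncate the distances at $2M$, add a point without a facility at distance $M$ from all others, and present $q$ dummy clients there in an extra first period. Then present the real clients. This instance has a $B$-solution with $q$ outliers.

The algorithm serves a dummy client with probability at most $CB/M=1/n$, and never if it is deterministic. In that event, serve every real client at its standalone cost, which is at most $B$. Otherwise the algorithm must serve all real clients, and we copy its decisions. We start any lease of the extra period one period later, and we replace any assignment of truncated cost $2M$ by standalone service. The expected cost is at most $(C+1)B$.

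To remove the knowledge of $B$, compute in each period the optimum for all clients revealed so far. While it is zero, serve the clients at no cost. Afterwards let $B$ be this optimum rounded up to a power of two, and restart whenever $B$ changes. The budgets sum to less than four times the final optimum. The ratio is thus at most $4(C+1)\le8C$.

Since $n-q\ge n/2$, an input with $n$ clients can be cut into two inputs with at most $n-q$ clients each. This gives the ratio $16C$. □

We can now state the main result.

**Theorem 16** *For all $K\ge1$ and $1\le q\le n/2$,*

$$
R_{\rm rand}(n,K,q)=\Theta\big(\rho_{\rm rand}(n,K)+\log^2q\big),\qquad
R_{\rm det}(n,K,q)=\Theta\big(\rho_{\rm det}(n,K)+\sqrt q\big).
$$

*Moreover, for all $K\ge1$ and $n\ge2$,*

$$
\max_{0\le q<n}R_{\rm rand}(n,K,q)=\Theta(\log^2n),\qquad
\max_{0\le q<n}R_{\rm det}(n,K,q)=\Theta(\sqrt n).
$$

*All hidden constants are absolute.*

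*Proof* Theorem 12 gives the upper bounds in the first line. The lower bounds follow from Lemma 13 with $r=0$, Lemma 14 and Lemma 15. For bounded $q$ we also use $\rho_{\rm rand},\rho_{\rm det}\ge1$. In the second line, Theorems 7(b) and 11 give the upper bounds, and the first line with $q=\lfloor n/2\rfloor$ gives the lower bounds. □

## 6 Discussions

With a known budget, irrevocable outliers add $\Theta(\log^2q)$ to the randomized competitive ratio of online facility leasing and $\Theta(\sqrt q)$ to the deterministic one, for $q\le n/2$. We have not determined $\rho_{\rm rand}$ or $\rho_{\rm det}$ themselves. By Theorem 12, any improved algorithm for the OFLE carries over to the ROFLE.

If $r$ extra rejections are allowed, Theorem 7(a) gives the ratio $O(L(L+\log K))$ with $L=\log\frac{2n}{r+1}$. For $r=\lfloor\varepsilon n\rfloor$ and fixed $K$, this is bounded independently of $n$. Lemma 13 gives the lower bound $\Omega(L^2)$ when $q=\lfloor n/2\rfloor\ge32(r+1)$. The two bounds match when $\log K=O(L)$, and we do not know whether the term $L\log K$ is needed otherwise.

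We have not treated the other variant proposed in [13], the OFLE with arbitrary penalties. It would also be interesting to apply the cascade to online Steiner tree with outliers. Lemma 3 uses no property of facilities, so only a suitable layer has to be designed.
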